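\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of Asymptotic Normality\\ for Non-Linear Residual Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of asymptotic normality for the residual balancing estimator of \citet{meza} in high-dimensional generalized linear models. One Taylor expansion at the fitted index produces exactly the moments that the weights balance. Cauchy--Schwarz then compares the remainder with the standard error itself, so neither oracle weights nor concentration inequalities are needed. The theorem as originally printed is false without a further rate condition, as we show by a counterexample. We supply such a condition, and it cannot be relaxed from $o(1)$ to $O(1)$. It holds automatically for the logistic, probit, exponential and polynomial links, and for every admissible link if the sparsity requirement is tightened by one logarithm.
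\end{abstract}

\section{Introduction}

Approximate residual balancing (ARB) estimates a treatment effect by fitting a sparse outcome model and then adding a weighted sum of its residuals. \citet{athey} proved that this gives valid inference in high-dimensional linear models with no model for the propensity score. \citet{meza} extends the method to a nonlinear link $\psi$ by balancing first and second moments of the covariates, weighted by $\psi'$ and $\psi''$. The main result of that paper, its Theorem~3, asserts that the estimator is asymptotically normal when the sparsity $k$ satisfies $k^2\log p/\sqrt n\to0$. We call that paper the source.

The source's argument expands $\psi$ at the true coefficient and then expands $\psi'$ at the fitted one. It bounds the resulting matrices in several norms, controls the largest entry of the design, and calls on oracle weights analyzed with the Hanson--Wright inequality. It also has two gaps. It uses $\|\gamma\|_1=1$ for the weights $\gamma$, although the program in the theorem drops that normalization. And its Appendix~A.4 ends with remainders of order
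\begin{equation}\label{eq:old}
\frac{k^2\log(np)(\log p)^2}{n}+\frac{k^3(\log(np))^{3/2}\log p}{n},
\end{equation}
which need not be $o(n^{-1/2})$ under the sparsity assumption: take $p=n$ and $k\asymp n^{1/5}$.

This note makes three contributions.
\begin{enumerate}
\item \textbf{A short proof.} The control remainder is a weighted sum $\sum\gamma_iR_i$, so it is at most $\|\gamma\|_2\|R\|_2$. The standard error has order $\|\gamma\|_2$, so the weights cancel from the ratio. Together with a single expansion at the fitted index, this replaces all the steps listed above. Appendices~\ref{app:dec} and~\ref{app:main} contain the whole proof.

\item \textbf{A corrected statement.} We keep the source's estimator, assumptions and conclusion, and add one condition, \eqref{eq:star} below. For the usual links it follows from the other assumptions, so the theorem holds as printed over its entire sparsity range. For arbitrary admissible links it holds whenever \eqref{eq:old} is $o(n^{-1/2})$, and well beyond.

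\item \textbf{A proof that a correction is needed.} We construct a model that satisfies the printed hypotheses and in which the standardized error tends to $\mathcal N(-1,1)$ along a subsequence. The printed statement therefore cannot be proved verbatim.
\end{enumerate}

\subsection{Related work}

\paragraph{Residual Balancing.} Splitting the error into weighted noise and an imbalance term, and bounding the latter by H\"older's inequality, is due to \citet[Proposition~1]{athey}. They build on the weights of \citet{zubizarreta} and the debiased lasso of \citet{javanmard}, and they suggest the linearized extension to generalized linear models. The second-order constraint is the source's. We treat the noise term by the same conditioning argument as the source.

\paragraph{Expansion at a Pilot Estimate.} Expanding at the fitted coefficient is not new. \citet{hirshberg} do so for average partial effects, with bounded covariates and bounded link derivatives. They also apply Cauchy--Schwarz and Markov's inequality to the remainder, after proving that their weights converge to oracle weights. Closest to our setting is \citet[equation~(2.13) and Theorem~3.2]{kong}, who uses the first-order expansion for the effect on the treated. That result allows larger $k$, but assumes binary outcomes, bounded $\psi''$, overlap and eigenvalue bounds, and uses nonnegative weights that sum to one. Neither result covers the source's estimator or its unbounded link derivatives. Our simplification is that the weights need not converge, be normalized, or be compared with any other weights.

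\paragraph{Bias Relative to the Standard Error.} The principle that a lower bound on the variance can make the bias negligible, without identifying the limit of the weights, appears in \citet{javanmard}, \citet{athey} and the variance enhancement of \citet{guo}. We apply it to the nonlinear remainder.

\medskip
Section~\ref{sec:setup} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:sharp} gives the counterexample. Section~\ref{sec:disc} concludes. All proofs are in the appendix.

\section{Setup and Notation}\label{sec:setup}

We have $n$ i.i.d.\ units, whose law may depend on $n$. Unit $i$ has covariates $X_i\in\mathbb R^p$ with $p\ge2$, an assignment $W_i\in\{0,1\}$, and potential outcomes $Y_i(0),Y_i(1)$, of which $Y_i=Y_i(W_i)$ is observed. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. ``With high probability'' means with probability tending to one. Assumptions~\ref{a:unconf}--\ref{a:var} are those of the source and keep its numbering.

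\begin{Assumption}[Unconfoundedness]\label{a:unconf}
$W_i\perp(Y_i(0),Y_i(1))\mid X_i$.
\end{Assumption}

\begin{Assumption}[Generalized linearity]\label{a:glm}
For a known $\psi\in C^3$, $\E[Y_i(0)\mid X_i]=\psi(X_i^\top\beta_c)$ and $\E[Y_i(1)\mid X_i]=\psi(X_i^\top\beta_t)$. For some deterministic $u_n\to\infty$, all $|X_i^\top\beta_c|$ and $|X_i^\top\hat\beta_c|$ are at most $u_n$ with high probability, where $\hat\beta_c$ is defined below, and
\[
B_2:=\sup_{|z|\le u_n}|\psi''(z)|\le M_2\log p,\qquad
B_3:=\sup_{|z|\le u_n}|\psi'''(z)|\le M_3\sqrt{n/\log p}.
\]
\end{Assumption}

The estimator is computed as follows.

\paragraph{Step 0: Split the sample.} Form a training fold and an evaluation fold, independently of the data. The evaluation fold has $n_t$ treated units and $n_c$ controls. As is implicit in the source, $n_t\ge1$ and $n_c\asymp n$ with high probability. Sums run over the evaluation fold unless stated otherwise.

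\paragraph{Step 1: Fit the outcome model.} Let $\hat\beta_c$ minimize $\sum(Y_i-\psi(X_i^\top\beta))^2+\lambda\|\beta\|_1$, the sum being over training controls. Write
\[
\delta=\beta_c-\hat\beta_c,\qquad \hat z_i=X_i^\top\hat\beta_c,\qquad d_i=X_i^\top\delta,\qquad \varepsilon_i=Y_i(0)-\psi(X_i^\top\beta_c).
\]

\paragraph{Step 2: Balance.} Given weights $\gamma\in\mathbb R^{n_c}$, the imbalance of scalars, vectors or matrices $f_i$ is
\[
\I[f]=\frac1{n_t}\sum_{W_i=1}f_i-\sum_{W_i=0}\gamma_if_i .
\]
Choose $\gamma$ to minimize $\|\gamma\|_2^2$ subject to
\begin{align}
\big\|\I[\psi'(\hat z)X]\big\|_\infty&\le K_1\sqrt{\log p/n_c},\tag{C1}\label{C1}\\
\big\|\I[\psi''(\hat z)XX^\top]\big\|_\infty&\le K_2,\tag{C2}\label{C2}\\
\|\gamma\|_\infty&\le n_c^{-2/3},\tag{C3}\label{C3}
\end{align}
where $K_1,K_2>0$ are constants. This is program~(4) of the source, written without Kronecker products.

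\paragraph{Step 3: Estimate.} The counterfactual mean of the treated units and its estimator are
\[
\mu_c=\frac1{n_t}\sum_{W_i=1}\psi(X_i^\top\beta_c),\qquad
\hat\mu_c=\frac1{n_t}\sum_{W_i=1}\psi(\hat z_i)+\sum_{W_i=0}\gamma_i\big(Y_i-\psi(\hat z_i)\big).
\]
Like the source's Theorem~3, our results concern this estimator for one split.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Bias-Variance Decomposition}

The left sides of \eqref{C1} and \eqref{C2} measure the first two Taylor coefficients of the bias.

\begin{prop}\label{prop:dec}
Under Assumption~\ref{a:glm},
\begin{equation}\label{eq:dec}
\hat\mu_c-\mu_c=\sum_{W_i=0}\gamma_i\varepsilon_i-\delta^\top\I[\psi'(\hat z)X]-\tfrac12\,\delta^\top\I[\psi''(\hat z)XX^\top]\,\delta-\I[R],
\end{equation}
where, with high probability, $|R_i|\le\bar R_i:=\min\{B_2d_i^2,\,B_3|d_i|^3\}$ for all $i$.
\end{prop}

\subsection{Design and Convergence Rate of the Lasso}

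Let $\Sigma_c=\Var(X\mid W=0)$ and $m_t(\beta)=\E[\psi'(X^\top\beta)X\mid W=1]$.

\begin{Assumption}[Sub-Gaussian design]\label{a:design}
\textup{(i)} In both arms the covariates have sub-Gaussian norm at most $K$. \textup{(ii)} For controls, $X_i=\Sigma_c^{1/2}Q_i$, where the entries of $\psi'(X_i^\top\beta)Q_i$ are i.i.d.\ and, once centered, $\varsigma$-sub-Gaussian. Also $(\Sigma_c)_{jj}\le S$ and $\|m_t(\beta)\|_\infty\ge\kappa>0$.
\end{Assumption}

The source leaves $\beta$ in (ii) unspecified and uses it at $\beta_c$ and $\hat\beta_c$.\footnote{A comment after the source's assumption calls $Q_i$ independent of the control design. This is incompatible with $X_i=\Sigma_c^{1/2}Q_i$ for a random design, and we do not count it as a hypothesis.} Our main proof uses only (i). Except in case (c) below, it needs (i) only coordinate by coordinate.

\begin{Assumption}[Sparsity]\label{a:sparse}
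$\beta_c$ is $k$-sparse with $k\ge1$, $p$ grows at most polynomially in $n$, and $k^2\log p/\sqrt n\to0$.
\end{Assumption}

\begin{Assumption}[Lasso rate]\label{a:rate}
$\|\delta\|_1=O_p\big(k\sqrt{\log p/n_c}\big)$.
\end{Assumption}

Let $r_n$ be any deterministic rate for the error in the index at a fresh unit $(X,W)$:
\begin{equation}\label{eq:r}
\max_{w\in\{0,1\}}\E\big[\,|X^\top\delta|^6\mid\hat\beta_c,\,W=w\big]^{1/6}=O_p(r_n).
\end{equation}
By Minkowski's inequality the left side is at most a constant times $K\|\delta\|_1$. One may therefore always take $r_n=k\sqrt{\log p/n}$, which is $o(n^{-1/4})$.

\subsection{Asymptotic Normality}

As in the source, the last assumption concerns the solution $\gamma$ of Step~2, which is thus taken to exist with high probability. Section~\ref{sec:feas} gives sufficient conditions for existence.

\begin{Assumption}[Variance]\label{a:var}
Given $X_i$, the noise $\varepsilon_i$ is uniformly sub-Gaussian with variance $\sigma_i^2$. The weights satisfy $\|\gamma\|_\infty=O(n_c^{-2/3})$ and $\|\gamma\|_2^2=\Omega_p(n_c^{-1})$, and
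$s_n^2:=\sum_{W_i=0}\gamma_i^2\sigma_i^2\asymp\|\gamma\|_2^2$.
\end{Assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:unconf}--\ref{a:var} hold. Then
\[
(\hat\mu_c-\mu_c)/s_n\overset{d}{\longrightarrow}\mathcal N(0,1),
\]
provided that, for some $r_n$ as in \eqref{eq:r},
\begin{equation}\label{eq:star}
\sqrt n\,\rho_n\to0,\qquad\text{where }\rho_n:=\min\{B_2r_n^2,\,B_3r_n^3\}.\tag{$*$}
\end{equation}
Any one of the following implies \eqref{eq:star}:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $B_2=O(1)$;
\item $B_3=O(n^{1/4})$;
\item the covariates are sub-Gaussian as vectors and $\|\delta\|_2=O_p(\sqrt{k\log p/n})$;
\item $k^2(\log p)^2/\sqrt n\to0$.
\end{enumerate}
\end{theorem}

Case (b) covers every link with $|\psi'''|\le C(1+|\psi''|)$, since Assumption~\ref{a:glm} then gives $B_3=O(\log p)$. For the logistic, probit, complementary log-log, exponential and polynomial links, nothing has therefore been added to the source's hypotheses. Cases (c) and (d) allow every link in Assumption~\ref{a:glm}. The rate in (c) is the usual Euclidean rate of the lasso, which the source adopts for both of its pilot estimators in its Section~4. Case (d) holds whenever \eqref{eq:old} is $o(n^{-1/2})$. It permits $k=o(n^{1/4}/\log p)$, whereas \eqref{eq:old} requires $k=o(n^{1/6})$.

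\begin{rem}\label{rem:C2}
In cases \textup{(a)}, \textup{(c)} and \textup{(d)}, constraint \eqref{C2} may be dropped. Absorb the quadratic term of \eqref{eq:dec} into $R_i$, which is then at most $B_2d_i^2/2$ in absolute value, and use the same proof with $\rho_n=B_2r_n^2$.
\end{rem}

\subsection{Feasibility of the Optimization Problem}\label{sec:feas}

The source treats existence of the weights in a separate theorem, under a further condition on $\tilde\Sigma_c(\beta)=\Var(\psi'(X^\top\beta)X\mid W=0)$. Theorem~\ref{thm:main} does not use such a result, but we include one for completeness.

\begin{prop}\label{prop:feas}
Let $n_t\asymp n$ with high probability, and let $p\to\infty$ at most polynomially. Suppose that, with high probability over the training fold, the following hold at $\beta=\hat\beta_c$ with nonrandom constants:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Assumption~\ref{a:design}, and $m_t^\top\tilde\Sigma_c^{-1}\Sigma_c\tilde\Sigma_c^{-1}m_t\le V$;
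\item the centered coordinates of $\psi'(X^\top\beta)X$ are uniformly sub-exponential in the treated arm, and $\psi''(X^\top\beta)$ has bounded eighth moment in both arms.
\end{enumerate}
Then, for large enough constants $K_1,K_2$, Step~2 is feasible with high probability, and $\|\gamma\|_2=O_p(n^{-1/2})$.
\end{prop}

Condition (i) is the source's. We use (ii) for two steps that the source does not write out, namely concentration in the treated arm and the check of \eqref{C2}.

\section{Sharpness}\label{sec:sharp}

The printed assumptions give only $\sqrt n\rho_n=o(\log p)$, and this is not enough.

\begin{theorem}\label{thm:counter}
There are a fixed smooth link and a sequence of models for which Steps~0--3, with the usual penalty $\lambda\asymp\sqrt{n\log p}$ and any $K_1,K_2>0$, have the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Step~2 is feasible with high probability and Assumptions~\ref{a:unconf}--\ref{a:var} hold. The covariates are sub-Gaussian vectors, and condition \textup{(i)} of Proposition~\ref{prop:feas} holds uniformly over $\|\beta-\beta_c\|_1\le1/2$.
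\item $\sqrt n\rho_n=O(1)$.
\item $(\hat\mu_c-\mu_c)/s_n\overset{d}{\longrightarrow}\mathcal N(-1,1)$ as $n\to\infty$ through powers of two.
\end{enumerate}
\end{theorem}

The link is the identity plus a sequence of narrow bumps. The true indices of the treated units sit on top of a bump whose height is asymptotically one standard error. Shrinkage moves the fitted indices just off the bump, where no derivative of $\psi$ can detect it. The example has no overlap and an ill-conditioned control design, both of which the source's assumptions allow.

\section{Discussion and Conclusion}\label{sec:disc}

Normality of nonlinear residual balancing follows from three bounds: H\"older's inequality for the balanced terms, Cauchy--Schwarz for the remainder, and Berry--Esseen for the noise. The proof never uses that $\hat\beta_c$ or $\gamma$ is a minimizer. It applies to any training-fold estimator with the stated rate, and to any weights computed without the evaluation outcomes that satisfy \eqref{C1}--\eqref{C3} and Assumption~\ref{a:var}.

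The proof also shows what second-order balance provides: it lets $B_3r_n^3$ replace $B_2r_n^2$ in the remainder. By Remark~\ref{rem:C2} this is often unnecessary, and by Theorem~\ref{thm:counter} it is not always sufficient. We have not considered the aggregation of several splits or the source's extension to an unknown link.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:dec}}\label{app:dec}

\begin{proof}
Controls have $Y_i=\psi(\hat z_i+d_i)+\varepsilon_i$, so
\[
\hat\mu_c-\mu_c=\sum_{W_i=0}\gamma_i\varepsilon_i-\I[\psi(\hat z+d)-\psi(\hat z)].
\]
By Taylor's theorem, for some $\xi_i$ between $\hat z_i$ and $\hat z_i+d_i=X_i^\top\beta_c$,
\[
\psi(\hat z_i+d_i)-\psi(\hat z_i)=\psi'(\hat z_i)d_i+\tfrac12\psi''(\hat z_i)d_i^2+R_i,\qquad
R_i=\tfrac12\big(\psi''(\xi_i)-\psi''(\hat z_i)\big)d_i^2 .
\]
This gives \eqref{eq:dec}. With high probability all these points lie in $[-u_n,u_n]$, and then $|\psi''(\xi_i)-\psi''(\hat z_i)|\le\min\{2B_2,B_3|d_i|\}$.
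\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Assumption~\ref{a:var} gives $n^{-1/2}+\|\gamma\|_2=O_p(s_n)$. We compare each part of \eqref{eq:dec} with $s_n$.

\medskip\noindent\emph{Balanced terms.} By H\"older's inequality, \eqref{C1} and \eqref{C2}, the two middle terms total at most
\[
K_1\sqrt{\log p/n_c}\,\|\delta\|_1+K_2\|\delta\|_1^2=O_p(k^2\log p/n)=o_p(s_n).
\]

\noindent\emph{Remainder.} Condition on the training fold and the assignments. Then $\delta$ is fixed and each $X_i$ is a fresh draw from its arm, so by \eqref{eq:r} the conditional mean of $\bar R_i^2$ in either arm is $O_p(\rho_n^2)$. By Markov's inequality, so is the average of $R_i^2$ over either arm. Cauchy--Schwarz now gives
\[
|\I[R]|\le\Big(\frac1{n_t}\sum_{W_i=1}R_i^2\Big)^{1/2}+\|\gamma\|_2\Big(\sum_{W_i=0}R_i^2\Big)^{1/2}
=\big(n^{-1/2}+\|\gamma\|_2\big)\,O_p(\sqrt n\rho_n).
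\]
This is $o_p(s_n)$ by \eqref{eq:star}, which is used nowhere else.

\medskip\noindent\emph{Noise.} Condition also on the evaluation covariates. Then $\gamma$ and $s_n$ are fixed. By Assumptions~\ref{a:unconf}, \ref{a:glm} and~\ref{a:var}, the $\varepsilon_i$ are independent and centered, with variances $\sigma_i^2$ and bounded third absolute moments. The Berry--Esseen inequality \citep[Chapter~V]{petrov} states that a sum of independent centered variables with total variance one has Kolmogorov distance from $\mathcal N(0,1)$ at most a universal constant times the sum of their third absolute moments. For $\sum\gamma_i\varepsilon_i/s_n$ the conditional distance is thus at most
\[
C\,\|\gamma\|_\infty\|\gamma\|_2^2/s_n^3=O_p(n^{-1/6}).
\]
The distance is also at most one, so its expectation tends to zero. Hence $\sum\gamma_i\varepsilon_i/s_n\overset{d}{\to}\mathcal N(0,1)$ unconditionally, and Slutsky's lemma gives the stated limit.

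\medskip\noindent\emph{The four cases.} With $r_n=k\sqrt{\log p/n}=o(n^{-1/4})$, cases (a) and (d) give $\sqrt nB_2r_n^2\to0$, and (b) gives $\sqrt nB_3r_n^3\to0$. In case (c), the left side of \eqref{eq:r} is $O(K\|\delta\|_2)$, so we may take $r_n=\sqrt{k\log p/n}$. Then $\sqrt nB_2r_n^2=O(k(\log p)^2/\sqrt n)\to0$, because $k=o(n^{1/4})$ and $\log p=O(\log n)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:feas}}

\begin{proof}
We use a centered version of the source's oracle weights, which follow \citet{athey}. Condition on the training fold and the assignments. Put
\[
U_i=\psi'(\hat z_i)X_i,\qquad T_i=U_i-\E[U_i\mid W_i=0],\qquad a_i=T_i^\top\tilde\Sigma_c^{-1}m_t,\qquad \gamma_i^*=(a_i-\bar a)/n_c,
\]
where bars denote control averages. For controls, $\E[a_iT_i]=m_t$. By (i), $a_i$ and $T_{ij}$ are centered and sub-Gaussian with variance proxies $\varsigma^2V$ and $\varsigma^2S$, so their products are uniformly sub-exponential. Since $\sum\gamma_i^*=0$,
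\[
\sum_{W_i=0}\gamma_i^*U_i=\frac1{n_c}\sum_{W_i=0}a_iT_i-\bar a\,\bar T .
\]
Bernstein's inequality \citep[Corollary~2.8.3]{vershynin} states that an average of $N$ independent centered variables of sub-exponential norm at most $L$ exceeds $x$ in absolute value with probability at most $2\exp(-cN\min\{x^2/L^2,x/L\})$. By a union bound, with high probability each of
\[
\frac1{n_c}\sum_{W_i=0}a_iT_i-m_t,\qquad \bar a,\qquad \bar T,\qquad \frac1{n_t}\sum_{W_i=1}U_i-m_t
\]
has sup norm at most $C\sqrt{\log p/n}$. This gives \eqref{C1}. Also $\max_i|a_i|=O_p(\sqrt{\log n})$, which gives \eqref{C3}.

For \eqref{C2}, the arithmetic-geometric mean inequality bounds entry $(j,l)$ of the control term by the control average of $(a_i-\bar a)^4+\psi''(\hat z_i)^4+X_{ij}^4+X_{il}^4$. The treated term is bounded likewise, with $1$ in place of $a_i-\bar a$. By Chebyshev's inequality, the averages of $a_i^4$ and $\psi''(\hat z_i)^4$ are below a constant with high probability. For each fixed even $q$, the centered average of $X_{ij}^4$ has $q$th moment $O(n^{-q/2})$, uniformly in $j$. Choosing $q$ with $pn^{-q/2}\to0$ bounds these averages simultaneously, and \eqref{C2} follows. Finally, $\|\gamma\|_2^2\le\|\gamma^*\|_2^2\le n_c^{-2}\sum a_i^2=O_p(1/n)$.
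\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

\begin{proof}
Throughout, $n$ is large. Put
\[
N=n/4,\quad J=\lfloor\log_2N\rfloor,\quad p=n^2,\quad k=\lceil N^{1/4}/J\rceil,\quad h=k\sqrt{\log p/N},\quad \lambda=2\sqrt{N\log p}.
\]
Let $b_j=2^{-j/4}j^{-1/2}$. Then $h\asymp b_J$, and $h\ge2^{-1/4}\sqrt{2\log2}\;b_J>0.9\,b_J$.

\medskip\noindent\emph{The link.} Fix a smooth $\phi$ supported in $[-1/2,1/2]$ with $0\le\phi\le1=\phi(0)$, and set
\[
\psi(z)=z+\sum_{j\ge10}2^{-j/2}\,\phi\Big(\frac{|z|-j}{b_j}\Big).
\]
The bumps are disjoint, $|\psi(z)-z|\le1$ everywhere, and $\psi(z)=z$ on $[-9,9]$. On bump $j$,
\[
\psi'-1=O(2^{-j/4}j^{1/2}),\qquad \psi''=O(j),\qquad \psi'''=O(2^{j/4}j^{3/2}).
\]
Thus $\psi'$ is bounded. With $u_n=J+1$ we have $B_2=O(\log p)$ and $B_3=O(n^{1/4}J^{3/2})=o(\sqrt{n/\log p})$.

\medskip\noindent\emph{The model.} Assign treatment by a fair coin and split the sample in half, so that each arm of each fold has $N+O_p(\sqrt N)$ units. Let all $Q_{il}$ and $\varepsilon_i$ be independent uniform signs, independent of the assignments. Set
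\[
X_i=\begin{cases}(Q_{i1}/\sqrt k,\;Q_{i2},\;Q_{i3}/N,\dots,Q_{ip}/N)^\top,&W_i=0,\\[2pt] (Q_{i1},\;1,\;0,\dots,0)^\top,&W_i=1,\end{cases}
\]
with $\beta_c=\beta_t=(J,0,\dots,0)^\top$ and $Y_i(0)=Y_i(1)=\psi(X_i^\top\beta_c)+\varepsilon_i$. Assumptions~\ref{a:unconf} and~\ref{a:design}(i) hold, the latter in the vector sense. Assumption~\ref{a:sparse} holds because $k^2\log p/\sqrt n\asymp1/J$.\footnote{To have exactly $k$ nonzero coefficients, give coordinates $3,\dots,k+1$ the value $1/N$. This changes the true control indices by at most $k/N^2$, and $\|\beta_c\|_1$ and $\|\delta\|_1$ by $o_p(h)$. The estimates below absorb these changes.}

Let $\|\beta-\beta_c\|_1\le1/2$. Controls have $|X_i^\top\beta|\le1$ and hence $\psi'(X_i^\top\beta)=1$, so that $\tilde\Sigma_c(\beta)=\Sigma_c=\operatorname{diag}(1/k,1,N^{-2},\dots,N^{-2})$. Treated units have $\psi'(X_i^\top\beta)=1+O(N^{-1/4}J^{1/2})$, so that
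\[
m_t(\beta)=\big(O(N^{-1/4}J^{1/2}),\,1+o(1),\,0,\dots,0\big)^\top,\qquad m_t^\top\Sigma_c^{-1}m_t=1+o(1).
\]
This verifies condition (i) of Proposition~\ref{prop:feas}, including Assumption~\ref{a:design}(ii).

\medskip\noindent\emph{The lasso.} Let $\hat\beta_c$ be any global minimizer in Step~1, and let $\hat\varepsilon$ be its residual vector on the $n_0$ training controls. Comparison with $\beta_c$ gives $\|\hat\varepsilon\|_2^2\le n_0+\lambda J\le4n_0$ with high probability. For $l\ge3$, the $l$th partial derivative of the squared loss at $\hat\beta_c$ is then at most $2\sup|\psi'|\,N^{-1}\sqrt{n_0}\,\|\hat\varepsilon\|_2=O(1)$ in absolute value. This is less than $\lambda$, so $\hat\beta_{c,l}=0$.

Let $A$ be the $n_0\times2$ matrix with rows $(Q_{i1},Q_{i2})$, and let $v=(\delta_1/\sqrt k,\delta_2)^\top$. On training controls,
\[
\hat\varepsilon_i=\varepsilon_i+(Av)_i-\big(\psi(\hat z_i)-\hat z_i\big),
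\]
so $\|Av\|_2\le4\sqrt{n_0}$. Since $A^\top A/N=I+O_p(N^{-1/2})$, we get $\|v\|_2\le5$ with high probability. Every control in either fold then has $|\hat z_i|\le1+5\sqrt2<9$, where $\psi$ is the identity. The first-order conditions therefore read
\[
A^\top(\varepsilon+Av)/N=\sqrt{\log p/N}\,(\sqrt k\,g_1,\;g_2)^\top,
\]
with $|g_l|\le1$, and $g_1=1$ if $\hat\beta_{c,1}>0$. As $A^\top\varepsilon/N=O_p(N^{-1/2})$, it follows that
\[
v=\sqrt{\log p/N}\,(\sqrt k\,g_1,\;g_2)^\top+O_p(N^{-1/2}).
\]
Thus $\delta_1=hg_1+o_p(h)$ and $\delta_2=o_p(h)$, which gives Assumption~\ref{a:rate}. Taking $r_n=h$ gives (ii), since $\sqrt nB_2h^2=O(1)$.

With high probability $\hat\beta_{c,1}=J-\delta_1>0$, so $g_1=1$. Uniformly over treated units, $|\hat z_i|=J-h+o_p(h)$. Bump $J$ has half-width at most $b_J/2$ and $0.9\,b_J<h=o(1)$, so with high probability these points lie strictly between bumps $J-1$ and $J$. This completes the check of Assumption~\ref{a:glm}. It also shows that $\psi$ is the identity near every fitted index.

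\medskip\noindent\emph{The weights.} The left side of \eqref{C2} is now zero, and that of \eqref{C1} is $\|\I[X]\|_\infty$. The weights $Q_{i2}/n_c$ satisfy \eqref{C3}. Their imbalance is $O_p(N^{-1/2})$ in the first coordinate, zero in the second, and at most $1/N$ in the others. They are therefore feasible with high probability, and $\|\gamma\|_2\le n_c^{-1/2}$. Conversely, the second coordinate of \eqref{C1} forces $\sqrt{n_c}\,\|\gamma\|_2\ge\sum\gamma_iQ_{i2}\ge1-o(1)$. Hence $s_n=\|\gamma\|_2=(1+o_p(1))N^{-1/2}$, and Assumption~\ref{a:var} holds. This proves (i).

\medskip\noindent\emph{The bias.} With high probability, the Taylor polynomial of $\psi$ at each $\hat z_i$ is the identity, so $R_i=\psi(X_i^\top\beta_c)-X_i^\top\beta_c$. This equals $0$ for controls and $2^{-J/2}$ for treated units. When $n$ is a power of two, $\I[R]=2^{-J/2}=N^{-1/2}$, and so $\I[R]/s_n\to1$ in probability. The balanced terms and the noise in \eqref{eq:dec} were handled in Appendix~\ref{app:main} without \eqref{eq:star}. This proves (iii).
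\end{proof}

\end{document}
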